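\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Random duality without strong duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Random duality bounds the value of a program with many random constraints by the value of a program with only one. Its lower bound holds for every objective, while its upper bound assumes strong duality. We remove that assumption and determine the best constant with which the upper bound then holds. The constant depends only on the volume of the feasible cone. For $\alpha n$ Gaussian inequalities in dimension $n$ it is given by Gardner's formula, and it is optimal for each $\alpha<2$. With approximate feasibility, the bound holds for all rotation invariant constraints. The proof rests on a geometric theorem: among subsets of the sphere of a given measure, caps are asymptotically the hardest for a random rotation of an arbitrary set to approach.

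\medskip\noindent{\bf Index Terms: Random duality; non-convex programs; spherical isoperimetry.}

\section{Introduction}

The subject of this paper is the program
\begin{equation}\label{primal}
\xi(f,A,B)=\inf\{f(x):\ Ax=0,\ Bx\le 0\}.
\end{equation}
The matrices $A$ and $B$ have $n$ columns and $m_1=\alpha_1n$ and $m_2=\alpha_2n$ rows, where $\alpha_1,\alpha_2$ are fixed and $n$ is large. Unless stated otherwise, their entries are independent standard normals. The objective $f:\RR^n\to\RR\cup\{+\infty\}$ is any Borel function, so it can encode integrality, sparsity or other deterministic constraints. We call a probability \emph{overwhelming} if it is exponentially close to one.

Stojnic \cite{Sto} compares \eqref{primal} with the random dual
\begin{equation}\label{dual}
\xi_D(f,u)=\inf\{f(x):\ g^Tx+u\sqrt n\,\|x\|_2\le 0\},\qquad g\sim N(0,I_n).
\end{equation}
For $u$ slightly below $\sqrt{\alpha_1+\alpha_2/2}$, the typical value of \eqref{dual} is a lower bound on \eqref{primal} for every $f$. For $u$ slightly above, it is an upper bound provided that \eqref{primal} satisfies strong duality. We ask for the smallest $u$ at which \eqref{dual} is an upper bound for \emph{every} $f$.

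The answer is $u=\sqrt{1-v^2}$, where $v^n$ is the fraction of the unit sphere that satisfies the constraints. Theorem~\ref{general} proves this bound, up to an arbitrarily small distance from the feasible cone, for any rotation invariant system of constraints, whether or not it is Gaussian, linear or convex. Theorem~\ref{exact} proves it with exact feasibility for Gaussian inequalities, where $v$ is explicit. Lemma~\ref{sharp} shows that no smaller $u$ works. It also shows that equalities have to be given a tolerance when $f$ is unrestricted.

Later work developed the convex case in depth \cite{ALMT,TOH} and extended it to non-Gaussian entries \cite{OT}; the upper bounds there keep a convexity assumption. For non-convex programs, \cite{Lift} replaces \eqref{dual} by a hierarchy of lifted problems. Exact capacities or free energies are known for particular domains, notably the cube and the sphere \cite{DS,Huang,Shmalo,OAI}. The closest general inequality we know is Neeman's \cite{Nee}. When $m_1=0$ and all vectors in the domain of $f$ have nonnegative inner products, it gives the upper bound with $u^2=2\alpha_2\ln2$, which is vacuous for $\alpha_2>1/(2\ln 2)$. Theorem~\ref{exact} has no sign condition, and its constant is nontrivial and optimal for all $\alpha_2<2$.

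Several ideas are borrowed. Interpolation by heat flow and Fisher information goes back to Stam \cite{Stam}. Lemma~\ref{pert} is a version of Talagrand's positivity principle \cite{Pan07} and of Panchenko's result that overlap matrices become symmetric and positive semidefinite \cite{Pan18}; we give a direct proof. The first moment argument in Section~\ref{example} was used for the cube by Altschuler and Tikhomirov \cite{AT}.

Section~\ref{rot} proves the geometric theorem. Section~\ref{programs} turns it into upper bounds on random programs. Section~\ref{example} treats an example that attains them, and Section~\ref{conc} concludes.

\section{Randomly rotated sets}\label{rot}

Let $\sigma$ be the uniform probability measure on $S^{n-1}$, let $w(T)=\E\sup_{x\in T}g^Tx$, and let $U$ be Haar distributed on $SO(n)$. Consider a nonempty $T\subset S^{n-1}$, a Borel set $\Omega\subset S^{n-1}$ and $u\in[0,1)$ with
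\begin{equation}\label{hyp}
w(T)\ge u\sqrt n,\qquad \sigma(\Omega)\ge(1-u^2)^{n/2}.
\end{equation}
If $\Omega$ is a cap, then $UT$ typically comes within distance $o(1)$ of it. To prove the same for every $\Omega$, we deform a distribution on $\Omega$ into one on a cap while keeping its entropy fixed. We then show that the distribution only becomes harder to approximate by points of $UT$.

Until the statement of Theorem~\ref{hit}, the sphere is rescaled to radius $\sqrt n$, and
\[
\ip ab=a^Tb/n,\qquad |a|^2=\ip aa .
\]
We choose a small $\eps$, then a large $\beta$, then a small $\delta$, and finally let $n\to\infty$. Terms $o(1)$ may depend on these three parameters but are uniform in $T,\Omega,u$ and the time $t$ below. Constants in $O(\cdot)$ depend only on the indicated subscripts. After replacing $T$ by a maximal $\eps$-separated subset, we have
\begin{equation}\label{net}
\#T\le(3/\eps)^n,\qquad u_T:=\E\max_{x\in T}\ip gx\ge u-\eps .
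\end{equation}

\subsection{A path of constant entropy}

Put $t_0=\eps^2$ and $t_1=\eps^{-2}$. Let $z_0$ be a random vector with $|z_0|\le2$, and let $W$ be an independent standard Brownian motion in $\RR^n$. Write $p_t$ for the density of $z_t=z_0+W_t$, and set $s_t=-\nabla\ln p_t(z_t)$ and $j_t=\E|s_t|^2$. With $h$ denoting differential entropy, we use the classical identities
\begin{equation}\label{score}
s_t=\frac{\E[W_t\mid z_t]}t,\qquad s_{t'}=\E[s_t\mid z_{t'}]\quad(t<t'),\qquad \frac{d}{dt}h(z_t)=\frac{nj_t}2 .
\end{equation}
In particular $j_t\le1/t$ and $\E|s_t-s_{t'}|^2=j_t-j_{t'}$.

\begin{lemma}\label{homog}
One can condition $z_0$ on an event of probability $e^{-o(n)}$ so that, with $s_t$ and $j_t$ computed for the conditioned law,
\[
\int_{t_0}^{t_1}\E\big(|s_t|-\sqrt{j_t}\big)^2dt=o(1).
\]
\end{lemma}

\begin{proof}
Let $\ell_t=-n^{-1}\ln p_t(z_t)$. The Gaussian Poincar\'e inequality gives $\E\operatorname{Var}(\ell_t\mid z_0)\le tj_t/n\le1/n$. The time reversal of $z$ is a diffusion with drift $\nabla\ln p_t$ and identity diffusion matrix \cite{HP}. It\^o's formula for that diffusion gives
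\begin{equation}\label{ito}
\ell_{t'}-\ell_t=\frac12\int_t^{t'}|s_r|^2dr+M_{t,t'},\qquad \E M_{t,t'}^2=\frac1n\int_t^{t'}j_r\,dr .
\end{equation}
Cut $[t_0,t_1]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. Let the label $L=L(z_0)$ list the values of $\E[\ell_t\mid z_0]$ at their endpoints, rounded to precision $n^{-1/2}$. These values are $O_\eps(1)$ because $|z_0|\le2$, so there are $e^{o(n)}$ labels.

By \eqref{ito}, the average of $|s_r|^2$ over one interval $[t,t']$ is within $O_\eps(k/\sqrt n)$ in $L^1$ of a function of $L$. Each $|s_r|^2$ with $r\in[t,t']$ is within $2\sqrt{j_{t_0}(j_t-j_{t'})}$ in $L^1$ of that average. Summing over the intervals, we obtain functions $a_t$ with
\[
\int_{t_0}^{t_1}\E\big||s_t|^2-a_t(L)\big|\,dt=O_\eps(k/\sqrt n+k^{-1/2})=o(1).
\]
Define $s_t^L$ as $s_t$, but from the conditional density given $L$. Then $s_t=\E[s_t^L\mid z_t]$, and \eqref{score} gives
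\[
\int_{t_0}^{t_1}\E|s_t^L-s_t|^2dt=\frac2n\big(I(L;z_{t_0})-I(L;z_{t_1})\big)=o(1),
\]
where $I$ is mutual information. So the preceding estimate also holds for $s_t^L$. By Markov's inequality it holds conditionally on some label of probability $e^{-o(n)}$. Replacing $a_t$ by the conditional mean at most doubles the error, and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$.
\end{proof}

Now let $z_0$ be a standard Gaussian vector conditioned on $z_0/|z_0|\in\Omega$ and $\big|\|z_0\|_2-\sqrt n\big|\le1$, and then on the event of Lemma~\ref{homog}. The whole conditioning has probability $\sigma(\Omega)e^{-o(n)}$. Set
\[
V_t=\E|z_t|^2=1+t+o(1),\qquad N_t=\frac1{2\pi}\exp\Big(\frac{2h(z_t)}n-1\Big).
\]
Then $t\le N_t\le V_t$. Since $\E\ip{s_t}{z_t}=1$, we have $(\ln N_t)'=j_t\ge1/V_t$, so $N_t/V_t$ is nondecreasing. By data processing, the relative entropy of $z_{t_0}$ with respect to $N(0,(1+t_0)I_n)$ is at most $-\ln\sigma(\Omega)+o(n)$. Hence \eqref{hyp} gives $N_{t_0}/V_{t_0}\ge1-u^2-o(1)$.

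By averaging over directions, choose a deterministic vector $e$ with $|e|=1$ and $\E\ip e{z_0}^2\le4/n$. For $t\in[t_0,t_1]$ define
\begin{equation}\label{path}
y_t=c_tz_t+\gamma_te,\qquad c_t^2=\frac{(1-\eps^2)N_{t_0}}{V_{t_0}N_t},\qquad \gamma_t=\sqrt{1-c_t^2V_t}.
\end{equation}
The preceding bounds imply that $1/c_t=O_\eps(1)$ and
\begin{equation}\label{gamma}
\eps=\gamma_{t_0}\le\gamma_t\le u+\eps+o(1).
\end{equation}
We drop the index $t$ when it is fixed. The vector $\rho=\rho(y)=s_t/c$ is minus the gradient of the log-density of $y$, and $J=\E|\rho|^2=j_t/c^2$ satisfies $1\le J\le O_\eps(1)$. Each moment of $|y|$ is bounded, and in $L^2$
\begin{equation}\label{typ}
|y|=1+o(1),\qquad \ip ye=\gamma+o(1),\qquad \ip\rho y=1+o(1).
\end{equation}
The last relation follows from $\ip\rho y=\E[\ip{W_t}y\mid y]/(ct)$ and $\ip{W_t}y=ct+o(1)$.

The laws of $z_t$ are transported by the flow $\dot z=-\frac12\nabla\ln p_t(z)$. Moreover $\dot c=-c^3J/2$ and $2\gamma\dot\gamma=c^2(J(1-\gamma^2)-1)$. Thus the laws of $y_t$ are transported by
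\begin{equation}\label{flow}
\dot y=\frac{c^2}2\Big(\rho(y)-Jy+\frac{J-1}\gamma e\Big).
\end{equation}
Since $z_0$ is bounded, this field is smooth and globally Lipschitz for each fixed $n$.

\subsection{A perturbation of constant size}

For $\zeta=(x,y)$ and $\zeta'=(x',y')$ in $\mathcal X=\{(x,y):|x|,|y|\le2\}$, put
\[
Q(\zeta,\zeta')=\begin{pmatrix}\ip x{x'}&\ip x{y'}\\ \ip y{x'}&\ip y{y'}\end{pmatrix},\qquad
d(\zeta,\zeta')=\big|\ip xy-\ip{x'}{y'}\big|+\big|\ip{x-x'}e\big|+\dist(Q,\mathbb S_+).
\]
Here $\mathbb S_+$ is the cone of symmetric positive semidefinite matrices, with the Frobenius distance. The function $d$ is symmetric and vanishes on the diagonal. Let $\Psi(\zeta)=(1,x/\sqrt n,y/\sqrt n,\ip xy)\in\RR^{2n+2}$ and
\[
Z(\zeta)=\lambda\,\Gamma\cdot\Psi(\zeta)^{\otimes k},
\]
where $\Gamma$ is a tensor of independent standard normals.

\begin{lemma}\label{pert}
There are $k$ and $\lambda$, depending only on $\delta$, with the following property. For any probability measure $\nu$ on $\mathcal X$, two conditionally independent samples from $\nu_\Gamma\propto e^Z\nu$ satisfy $\E\,d(\zeta,\zeta')\le6\delta$.
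\end{lemma}

\begin{proof}
We first find $N=N(\delta)$ such that any $N$ points of $\mathcal X$ include two with $d\le\delta$. Color each pair $i<j$ by the eight inner products that enter $d(\zeta_i,\zeta_j)$, rounded to precision $1/l$. For large $N$, Ramsey's theorem gives a monochromatic list $\zeta_1,\dots,\zeta_{2l}$. Comparing the pairs $(1,2)$ and $(2,3)$ bounds the first two terms of $d(\zeta_1,\zeta_2)$ by $O(1/l)$. Let $\bar\zeta,\bar\zeta'$ be the averages of the two halves of the list. Expanding squares gives $|\bar x-\bar x'|^2+|\bar y-\bar y'|^2=O(1/l)$. Hence
\[
Q(\zeta_1,\zeta_2)=Q(\bar\zeta,\bar\zeta')+O(1/l)=Q(\bar\zeta,\bar\zeta)+O(l^{-1/2}).
\]
As $Q(\bar\zeta,\bar\zeta)\in\mathbb S_+$, a large $l$ gives $d(\zeta_1,\zeta_2)\le\delta$.

Next we use the Caro--Wei argument. In an infinite i.i.d.\ sequence from $\nu_\Gamma$, fewer than $N$ terms have $d>\delta$ with all their predecessors. Taking the expected number of such terms,
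\begin{equation}\label{cw}
\int\frac{\nu_\Gamma(d\zeta)}{\nu_\Gamma\{\zeta':d(\zeta,\zeta')\le\delta\}}\le N .
\end{equation}

Each of the eight inner products is linear in $\Psi(\zeta')$, with a coefficient vector that depends on $\zeta$ and has bounded norm. Approximate $d$ within $\delta$ by a polynomial of some degree $k$ in them, and subtract its value at $\zeta'=\zeta$. This yields
\[
\psi(\zeta,\zeta')=\eta(\zeta)\cdot\Psi(\zeta')^{\otimes k},\qquad \psi(\zeta,\zeta)=0,\qquad|\psi-d|\le2\delta,\qquad\|\eta(\zeta)\|_2\le L,
\]
where $k$ and $L$ depend only on $\delta$.

Let $m(\zeta,\Gamma)=e^{Z(\zeta)}/\int e^Zd\nu$. Gaussian integration by parts gives $\E[\eta(\zeta)\cdot\Gamma]=-\lambda\E\psi(\zeta,\zeta')$ for the sampled points. A shift of $\Gamma$ and Jensen's inequality then give
\[
\int\E\,m(\zeta,\Gamma-\eta(\zeta))\,\nu(d\zeta)
=\E\exp\big(-\eta(\zeta)\cdot\Gamma-\|\eta(\zeta)\|_2^2/2\big)\ge\exp(\lambda\E\psi-L^2/2).
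\]
On the other hand, $m(\zeta,\Gamma-\eta(\zeta))=m(\zeta,\Gamma)/\int e^{-\lambda\psi(\zeta,\zeta')}\nu_\Gamma(d\zeta')$. By \eqref{cw} the left side is at most $Ne^{3\lambda\delta}$. Therefore $\E\psi\le3\delta+(\ln N+L^2/2)/\lambda$, which is at most $4\delta$ for large $\lambda$.
\end{proof}

\subsection{The interpolating problem}

Let $\omega=(U,\Gamma)$, with independent components. For $x_0\in T$ write $x=Ux_0$, and put
\[
H=\beta n\ip xy+Z(x,\hat y),\qquad \hat y=\frac{\sqrt2\,y}{\sqrt{1+|y|^2}}.
\]
Under the reference law $\pi_0$, the variables $\omega,x_0,y$ are independent, $x_0$ is uniform on $T$, and $y$ has the law of $y_t$. Define
\begin{equation}\label{F}
F(t)=\frac1{\beta n}\sup_\pi\big\{\E_\pi H-\mathrm{KL}(\pi\,\|\,\pi_0)\big\},
\end{equation}
where $\pi$ ranges over laws of $(\omega,x_0,y)$ with the same $\omega$-marginal and the same $y$-marginal as $\pi_0$.

After optimizing over the conditional law of $x_0$, this is an entropic transport problem between $\omega$ and $y$. When the cost of such a problem is bounded in absolute value by a sum of integrable functions of the two variables, an optimizer exists. Its log-density is minus the cost plus an integrable function of each variable \cite{RT,Nutz}. Here the cost grows at most linearly in $|y|$ and $\|\Gamma\|_2$, so
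\begin{equation}\label{density}
d\pi/d\pi_0=\exp\big(H+\chi_1(\omega)+\chi_2(y)\big).
\end{equation}
The marginal constraints express each $e^{-\chi_i}$ as an integral involving the other potential. With Jensen's inequality, these equations show for fixed $n$ that the potentials grow at most linearly and are smooth, with derivatives of at most exponential growth. The Gaussian tails of $y$ and $\Gamma$ therefore justify the differentiations and integrations by parts below.

From now on $\E$ refers to the optimal $\pi$, and $(x',y')$ is a conditionally independent copy of $(x,y)$ given $\omega$. Given $U$, the law of $(x,y)$ is obtained by tilting with $e^Z$ a measure that does not depend on $\Gamma$. So Lemma~\ref{pert} gives
\begin{equation}\label{defect}
\E\,d\big((x,\hat y),(x',\hat y')\big)\le6\delta.
\end{equation}

The gradient of $Z(x,\hat y)$ in $(x,y)$ is negligible. At a fixed point it is a Gaussian vector with $\E\|\nabla Z\|_2^2=O_\delta(1)$, because the Jacobian of $\Psi(x,\hat y)^{\otimes k}$ has operator norm $O_\delta(n^{-1/2})$. The tilt satisfies $\E_\Gamma m(\zeta,\Gamma)^2\le\int\E_\Gamma e^{2Z(\zeta)-2Z(\zeta')}\nu(d\zeta')=O_\delta(1)$. By Cauchy--Schwarz, $|\nabla Z|=o(1)$ in $L^4(\pi)$.

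Moving $y$ along \eqref{flow} maps admissible laws at one time to admissible laws at another, and it preserves the relative entropy in \eqref{F}. Hence $F$ is Lipschitz for fixed $n$, and $\beta nF'(t)=\E[(\nabla_yH)^T\dot y]$ wherever $F$ is differentiable. With the notation
\[
\mu=\ip xy,\qquad\tau=\ip xe/\gamma,\qquad C=|x-\tau y|^2,\qquad P=\E\big[\ip\rho x-\tau\big],
\]
this reads
\begin{equation}\label{deriv}
F'(t)=\frac{c^2}2\big(P-J\,\E[\mu-\tau]\big)+o(1).
\end{equation}
Note that $|\tau|\le1/\eps$.

\subsection{Two integrations by parts}

A \emph{weight} is a locally Lipschitz function of the inner products among $e,x,y,x',y'$ whose value and gradient are polynomially bounded, with constants depending only on $\eps,\beta$. We write $\simeq$ and $\lesssim$ for equality and inequality up to $O_{\eps,\beta}(\sqrt\delta)+o(1)$. Set
\[
X=\frac{x-x'}{\sqrt2},\qquad Y=\frac{y-y'}{\sqrt2},\qquad R=X-\tau Y .
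\]
By \eqref{typ}, \eqref{defect} and Cauchy--Schwarz, the following substitutions are valid up to $\simeq$ in the expectation of any weight:
\begin{equation}\label{subst}
\begin{gathered}
|y|=|y'|=1,\qquad\ip ye=\ip{y'}e=\gamma,\qquad\ip{x'}e=\gamma\tau,\qquad\ip{x'}{y'}=\mu,\\
\ip x{x'}=1-|X|^2,\qquad\ip y{y'}=1-|Y|^2,\qquad\ip x{y'}=\ip{x'}y=\mu-\ip XY .
\end{gathered}
\end{equation}
They turn $C-|R|^2$ into $(1,-\tau)Q(1,-\tau)^T$. Hence \eqref{defect} also permits the substitution
\begin{equation}\label{pos}
(C-|R|^2)_+=C-|R|^2 .
\end{equation}

\paragraph{Integration over $U$.}
Let $M=M(x,y)$ be an antisymmetric matrix. Expand it in the standard basis of antisymmetric matrices, and integrate each term by parts along the corresponding left rotation of $U$. The derivative of $\chi_1$ is minus the conditional mean, given $\omega$, of the derivative of $H$. Thus \eqref{density} gives
\[
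\E\big[\operatorname{div}_x(Mx)+(\nabla_xH)^TMx-(\nabla_xH')^TMx'\big]=0,
\]
where $H'$ is $H$ evaluated at $(x',y')$.

Take $M=\varphi\,(ab^T-ba^T)/n$, where $a\in\{e,y\}$, $b\in\{x,y\}$, and the weight $\varphi$ does not involve $x',y'$. Then $\operatorname{div}_x(Mx)=-n\varphi\ip ax1_{\{b=x\}}$ up to a term with bounded moments. Dividing by $n$,
\[
1_{\{b=x\}}\E\,\varphi\ip ax=\beta\,\E\,\varphi\big[\ip bx\ip ay-\ip ax\ip by-\ip b{x'}\ip a{y'}+\ip a{x'}\ip b{y'}\big]+o(1).
\]
Under \eqref{subst} the bracket equals $\gamma\ip YR$ for $(a,b)=(e,y)$, and $\gamma\ip XR$ for $(a,b)=(e,x)$. Since $|R|^2=\ip XR-\tau\ip YR$, every weight not involving $x',y'$ satisfies
\begin{equation}\label{trans}
\beta\,\E\,\varphi\ip YR\simeq0,\qquad\beta\,\E\,\varphi|R|^2\simeq\E\,\varphi\tau .
\end{equation}
For $(a,b)=(y,x)$ the bracket equals
\[
1-\mu^2-(1-|X|^2)(1-|Y|^2)+(\mu-\ip XY)^2
=|R|^2+2(\tau-\mu)\ip YR+(C-|R|^2)|Y|^2+\ip YR^2 .
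\]
Together with \eqref{pos} and \eqref{trans}, this gives
\begin{equation}\label{rotation}
\E[\mu-\tau]\simeq\beta\,\E\,q(Y,Y),\qquad q(a,b):=(C-|R|^2)_+\ip ab+\ip aR\ip bR .
\end{equation}

\paragraph{Integration over $y$.}
Let $S$ be the gradient of the conditional log-density of $y$ given $(\omega,x)$, and define $S'$ likewise. The marginal constraint gives $\nabla\chi_2=-\E[\nabla_yH\mid y]$, so in $L^2$
\[
S=\beta\big(x-\E[x\mid y]\big)-\rho+o(1).
\]
For any weight $\varphi$, integration by parts in $y$ gives $\E\,\varphi\ip Sy=-\E\varphi+o(1)$, and $\E\,\varphi\ip Sb=o(1)$ for $b\in\{x,x',y'\}$. The same holds with the two copies exchanged. For $\Sigma=(S-S')/(\sqrt2\beta)$ we obtain
\begin{equation}\label{stein}
\beta\,\E\,\varphi\ip\Sigma Y=-\E\varphi+o(1),\qquad\beta\,\E\,\varphi\ip\Sigma R=\E\,\varphi\tau+o(1).
\end{equation}
The case $\varphi=1$, $b=x$ gives $\beta\,\E|x-\E[x\mid y]|^2=\E\ip\rho x+o(1)$. Therefore $\E|S|^2=\beta\,\E\ip\rho x+J+o(1)$. Conditional independence gives $\E\ip S{S'}\ge0$, and so
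\begin{equation}\label{fisher}
\beta\,\E|\Sigma|^2\le\E\ip\rho x+J/\beta+o(1).
\end{equation}

\subsection{Monotonicity}

Let $C^+=\max(C,|R|^2)$. The form $q$ is positive semidefinite, with $q(a,a)\le C^+|a|^2$ and $q(a,R)=C^+\ip aR$. For the weight $\theta=(J(C^++1/\beta))^{-1/2}$, expanding $q$ at $Y-\theta(R-\Sigma)$ gives the pointwise inequality
\begin{equation}\label{square}
q(Y,Y)\ge2\theta\,q(Y,R-\Sigma)-\frac{|R-\Sigma|^2}J .
\end{equation}
By \eqref{trans}, \eqref{stein} and \eqref{fisher},
\[
\beta\,\E|R-\Sigma|^2\lesssim\E\tau-2\E\tau+\E\ip\rho x+J/\beta=P+J/\beta .
\]
By \eqref{stein},
\[
\beta\,\E\,\theta q(Y,R-\Sigma)=\E\,\theta(\beta C^+-\tau)\ip YR+\E\,\theta(C-|R|^2)_++o(1).
\]
On the right, \eqref{pos} lets us drop the positive part and replace $C^+$ by $C$, also inside $\theta$. The coefficients of $\ip YR$ and $|R|^2$ then do not involve $x',y'$, and \eqref{trans} yields
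\[
\beta\,\E\,\theta q(Y,R-\Sigma)\simeq\E\frac{C-\tau/\beta}{\sqrt{J(C+1/\beta)}}\ge\frac{\E\sqrt C-(1+1/\eps)\beta^{-1/2}}{\sqrt J}.
\]
Inserting these two estimates into \eqref{square} and \eqref{rotation}, we get
\[
P-J\,\E[\mu-\tau]\lesssim2\big(P-\sqrt J\,\E\sqrt C\big)+O_\eps(\beta^{-1/2}).
\]
Finally, \eqref{typ} gives $P=\E\ip\rho{x-\tau y}+o(1)\le\E[|\rho|\sqrt C]+o(1)$. Hence
\[
P-\sqrt J\,\E\sqrt C\le O_\eps(1)\big(\E(|\rho|-\sqrt J)^2\big)^{1/2}+o(1).
\]
By Lemma~\ref{homog}, the integral of the right side over $[t_0,t_1]$ is $o(1)$. Integrating \eqref{deriv},
\begin{equation}\label{mono}
F(t_1)\le F(t_0)+O_\eps(\beta^{-1/2})+O_{\eps,\beta}(\sqrt\delta)+o(1).
\end{equation}

\subsection{The endpoints}

At time $t_1$, write $W_{t_1}=\sqrt{t_1}\,g$. Since $c_{t_1}\le\eps$, \eqref{path} gives $y=\gamma e+\sqrt{1-\gamma^2}\,g+O(\eps)$ in $L^2$. We construct an admissible law under which $x$ is close to $y$. Let $\gamma_*=\min(\gamma,u_T)$. By \eqref{net} and \eqref{gamma}, $\gamma-\gamma_*\le2\eps+o(1)$.

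Independently of $\omega$, draw $e'$ uniformly subject to $|e'|=1$ and $\ip{e'}e=\gamma_*/u_T$, reading $0/0$ as $1$. Let $x$ maximize $\ip\cdot{e'}$ over $UT$. Concentration on the sphere gives $\ip x{e'}=u_T+o(1)$. Given $e'$, the law of $x$ is invariant under rotations fixing $e'$, so $\ip xe=\gamma_*+o(1)$.

The unconditional law of $x$ is invariant under rotations fixing $e$. Take the component of $x$ orthogonal to $e$, give it an independent $\chi_{n-1}$ Euclidean length, and add an independent normal component along $e$. The result is a standard Gaussian vector $g_1$ with $x=\gamma_*e+\sqrt{1-\gamma_*^2}\,g_1+o(1)$ in $L^2$.

Now build $y$ from $g=\sqrt{1-\eps^2}\,g_1+\eps g_2$, with $z_0$ and the standard Gaussian $g_2$ independent of everything else. Then $\E|x-y|^2=O(\eps)+o(1)$ and $\E Z=0$. The relative entropy in \eqref{F} is at most $\ln\#T+I(g;g_1)\le n\ln(3/\eps^2)$. Since $2\ip xy=1+|y|^2-|x-y|^2$,
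\begin{equation}\label{end}
F(t_1)\ge1-O(\eps)-\beta^{-1}\ln(3/\eps^2)-o(1).
\end{equation}

At time $t_0$, the optimal $\pi$ satisfies $\E Z-\mathrm{KL}(\pi\|\pi_0)\le\ln\E_{\pi_0}e^Z=O_\delta(1)$, so $F(t_0)\le\E\ip xy+o(1)$. For $\beta$ large and then $\delta$ small, \eqref{mono} and \eqref{end} give $\E|x-y|^2=O(\eps)+o(1)$. Also $\E\dist(y,\Omega)=O(\eps)+o(1)$ by \eqref{path}. As $x\in UT$, we conclude that
\begin{equation}\label{final}
\E\dist(UT,\Omega)=O(\sqrt\eps)+o(1).
\end{equation}
We record the outcome on the unit sphere, with Euclidean distance.

\begin{theorem}[Caps are the hardest sets to approach]\label{hit}
There is an absolute constant $c_0>0$ with the following property. For every $\eps>0$, all $n\ge n_0(\eps)$, and all $T,\Omega,u$ satisfying \eqref{hyp},
\[
\PP\big(\dist(UT,\Omega)\le\eps\big)\ge1-e^{-c_0\eps^2n}.
\]
\end{theorem}

\begin{proof}
By \eqref{final}, used with a smaller parameter, the mean distance is at most $\eps/2$ for large $n$. The distance is $1$-Lipschitz in $U$ for the Frobenius norm, so concentration of measure on $SO(n)$ applies.
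\end{proof}

When $T$ is itself a cap, this is the asymptotic form of L\'evy's isoperimetric inequality.

\section{Randomly constrained programs}\label{programs}

\subsection{Rotation invariant constraints}

Let $\K$ be a random closed cone, not necessarily convex, whose law is invariant under rotations, and write $\sigma(\K)=\sigma(\K\cap S^{n-1})$. Fix $v\in[0,1]$ and $\eps\in(0,1)$, and put $u=\sqrt{1-v^2}$. Let $\xi^*$ be any number with
\begin{equation}\label{level}
\PP\big(\xi_D(f,\sqrt{1-v^2}+\eps)<\xi^*\big)\ge1/2 .
\end{equation}
If $f(0)<\xi^*$, the origin is a feasible point of value below $\xi^*$. Otherwise consider the directions $x/\|x\|_2$ of the points with $f(x)<\xi^*$. The supremum of $-g^Tx$ over these directions has variance at most one, and by \eqref{level} it is at least $(u+\eps)\sqrt n$ with probability at least $1/2$. So some finite set $T$ of these directions has
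\begin{equation}\label{width}
w(T)\ge(u+\eps)\sqrt n-2 .
\end{equation}
For an independent $U$, the cones $\K$ and $U^{-1}\K$ have the same law. We may therefore condition on $\K$ and apply Theorem~\ref{hit} to $T$ and $\Omega=\K\cap S^{n-1}$.

\begin{theorem}[Upper bound for every objective]\label{general}
Let $\K$ be a rotation invariant random closed cone, let $f$ be any Borel objective, and assume \eqref{level}. For $n\ge n_0(\eps)$, with probability at least $\PP(\sigma(\K)\ge v^n)-e^{-c_0\eps^2n}$, there is an $x$ with
\[
f(x)<\xi^*,\qquad\dist(x,\K)\le\eps\|x\|_2 .
\]
\end{theorem}

\begin{proof}
This is the argument just given.
\end{proof}

The theorem covers any matrices $A,B$ whose joint law is invariant under a common rotation on the right. Non-homogeneous constraints can be treated one radius at a time: set $f=+\infty$ off the sphere of radius $r$, and let $\K$ be the cone generated by the feasible points on that sphere.

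\subsection{Gaussian constraints and exact feasibility}

For a discontinuous $f$, proximity to $\K$ does not bound the value of the program. With Gaussian matrices we can satisfy the inequalities exactly by holding back a small part of $B$. Suppose that for some fixed $\kappa>0$ and $\theta\ge0$,
\begin{equation}\label{margin}
\PP\Big(\sigma\big\{x\in S^{n-1}:\|Ax\|_2\le\theta\sqrt n,\ Bx\le-\kappa\mathbf 1\big\}\ge v^n\Big)\to1 .
\end{equation}
Let $T$ satisfy \eqref{width}, and put $\eta=\eps^2/8$. With $\Phi$ the standard normal distribution function, choose $\delta\in(0,1/2)$ so small that $\Phi(\kappa/(2\delta))^{m_2}\ge\Phi(-\eta\sqrt n/10)$ for large $n$. Write $B=\sqrt{1-\delta^2}B'+\delta B''$, where $B',B''$ are independent standard Gaussian matrices.

We first show that the nearly feasible points of $T$ still have width of order $\sqrt n$. Let $g,g'$ be independent standard Gaussian vectors, and let $\phi=\arcsin(\eps/4)$. The maximizer $x$ of $(g\cos\phi+g'\sin\phi)^Tx$ over $T$ is independent of $-g\sin\phi+g'\cos\phi$. Hence, in probability,
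\[
g^Tx=w(T)\cos\phi+o(\sqrt n),\qquad g'^Tx=w(T)\sin\phi+o(\sqrt n).
\]
By Fubini's theorem and Gaussian concentration, the set $\{x\in T:g'^Tx\ge\eta\sqrt n\}$ has width at least $u\sqrt n$ with probability tending to one. This set is independent of $(A,B')$, and both matrices have operator norm $O(\sqrt n)$. Theorem~\ref{hit} and \eqref{margin} thus show that
\[
\Lambda=\min_{x\in T}\Big[(\|Ax\|_2-\theta\sqrt n)_++\|(B'x+\kappa\mathbf 1)_+\|_2+(\eta\sqrt n-g'^Tx)_+\Big]
\]
is $o(\sqrt n)$ in probability. As $\Lambda$ is $\sqrt3$-Lipschitz in $(A,B',g')$, it is at most $\delta\eta\sqrt n/10$ with overwhelming probability. Using Fubini's theorem and concentration in $g'$ once more, the set
\[
T'=\big\{x\in T:\ \|Ax\|_2\le(\theta+\eps)\sqrt n,\ \ \|(B'x+\kappa\mathbf 1)_+\|_2\le\delta\eta\sqrt n/10\big\}
\]
has $w(T')\ge\eta\sqrt n/2$ with overwhelming probability. Condition on such $(A,B')$.

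A point $x\in T'$ satisfies $Bx\le0$ as soon as $B''x$ lies in the orthant
\[
O_x=\big\{h:\ h<\kappa\mathbf 1/(2\delta)-(B'x+\kappa\mathbf 1)_+/\delta\big\}.
\]
Translating a set by a vector of length $r$ lowers $\Phi^{-1}$ of its Gaussian measure by at most $r$. Therefore $O_x$ has Gaussian measure at least $\Phi(-\eta\sqrt n/5)$. We now use two known comparisons.
\begin{itemize}
\item Gordon \cite{Gor}: for a centered Gaussian array $(G_{ij})$, the probability of $\bigcap_i\bigcup_j\{G_{ij}\ge a_{ij}\}$ does not decrease when covariances with equal first indices are kept fixed and the others are increased.
\item Neeman \cite{Nee}: let $G_1,\dots,G_l$ be jointly Gaussian standard vectors with $\E G_iG_j^T=r_{ij}I$ and all $r_{ij}\ge0$. Among sets $E_i$ of prescribed Gaussian measures, parallel half-spaces maximize $\PP(G_i\in E_i\text{ for all }i)$.
\end{itemize}
The first lets us replace $B''x$ by $(h+B''x)/\sqrt2$, with $h$ an independent standard Gaussian vector, because $(1+x^Tx')/2\ge x^Tx'$. The new correlations are nonnegative, so the second applies to the complements of the $O_x$. With $g_0$ an independent standard normal,
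\[
\PP(B''x\notin O_x\text{ for all }x\in T')\le\PP\Big(g_0+\max_{x\in T'}g^Tx\le\sqrt2\,\eta\sqrt n/5\Big).
\]
The right side is exponentially small, since $w(T')\ge\eta\sqrt n/2$.

\begin{lemma}\label{repair}
Let $A,B$ be standard Gaussian, and assume \eqref{level} and \eqref{margin}. With overwhelming probability there is an $x$ with $f(x)<\xi^*$, $Bx\le0$ and $\|Ax\|_2\le(\theta+\eps)\sqrt n\|x\|_2$.
\end{lemma}

\begin{proof}
Take $x=0$ if $f(0)<\xi^*$. Otherwise rescale the direction found above.
\end{proof}

For $m_1=0$ the volume in \eqref{margin} is given by Gardner's formula, proved by Shcherbina and Tirozzi \cite{ST}; see \cite[Chapter 8]{Tal} for Gaussian entries. It states that if $\kappa\ge0$ and $\alpha_2\E(g_0+\kappa)_+^2<1$, then $n^{-1}\ln\sigma\{x:Bx\le-\kappa\mathbf 1\}$ converges in probability to
\[
\G(\alpha_2,\kappa)=\min_{0\le q<1}\left\{\alpha_2\,\E\ln\Phi\Big(\frac{\sqrt q\,g_0-\kappa}{\sqrt{1-q}}\Big)+\frac q{2(1-q)}+\frac12\ln(1-q)\right\}.
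\]
For $\alpha_2<2$ the expression in braces is continuous and tends to $+\infty$ as $q\to1$, uniformly for small $\kappa$. Hence $\G(\alpha_2,\kappa)\to\G(\alpha_2,0)$ as $\kappa\downarrow0$. This gives the upper bound of \cite{Sto} with no duality hypothesis.

\begin{theorem}[Upper bound with exact feasibility]\label{exact}
Let $m_1=0$ and $0<\alpha_2<2$, and put
\[
D(\alpha_2)=1-e^{2\G(\alpha_2,0)}.
\]
Fix $\eps\in(0,1)$. For every Borel objective $f$ and every number $\xi^*$ with
\[
\PP\Big(\xi_D\big(f,\sqrt{D(\alpha_2)}+\eps\big)<\xi^*\Big)\ge1/2,
\]
we have $\xi(f,A,B)<\xi^*$ with overwhelming probability, uniformly in $f$ and $\xi^*$.
\end{theorem}

\begin{proof}
Choose a small $\kappa>0$ and $v<e^{\G(\alpha_2,\kappa)}$ with $\sqrt{1-v^2}\le\sqrt{D(\alpha_2)}+\eps/2$. Then \eqref{margin} holds. Since $\xi_D(f,u)$ is nondecreasing in $u$, \eqref{level} holds with $\eps/2$. Apply Lemma~\ref{repair}.
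\end{proof}

Comparing Theorem~\ref{exact} with the lower bound of \cite{Sto}, for the indicator of a spherical cap, gives $\alpha_2/2\le D(\alpha_2)<1$. The constants in the two bounds therefore merge as $\alpha_2\uparrow2$.

\section{An example: spherical codes}\label{example}

We now exhibit objectives that need the full constant. Suppose that $\PP(\sigma(\K)\le v^n)\to1$, and choose $0\le u<u_1<u_2<\sqrt{1-v^2}$. Let $T$ consist of $N=\lceil(1-u_2^2)^{-n/2}\rceil$ independent uniform points of $S^{n-1}$. Set $f=0$ on $T$ and $f=1$ elsewhere.

The cap $\{x:-g^Tx\ge u_1\|g\|_2\}$ has measure $(1-u_1^2)^{n/2}e^{o(n)}$, so it contains a point of $T$ with overwhelming probability. Also $u_1\|g\|_2\ge u\sqrt n$ with overwhelming probability. On these events $\xi_D(f,u)=0$. On the other hand,
\begin{equation}\label{first}
\PP(T\cap\K\ne\emptyset)\le\PP(\sigma(\K)>v^n)+Nv^n\to0 .
\end{equation}

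\begin{lemma}[Optimality]\label{sharp}
If $\PP(\sigma(\K)\le v^n)\to1$ and $0\le u<\sqrt{1-v^2}$, there are deterministic $f:\RR^n\to\{0,1\}$ such that $\xi_D(f,u)=0$ with overwhelming probability, while $\inf_\K f=1$ with probability tending to one. In particular, for no $\alpha_2\in(0,2)$ can $D(\alpha_2)$ in Theorem~\ref{exact} be decreased.
\end{lemma}

\begin{proof}
By Markov's inequality, some realization of $T$ has both properties established above. For the last claim, take $v$ slightly larger than $e^{\G(\alpha_2,0)}$.
\end{proof}

The lemma also applies to the enlarged cone $\{x:\dist(x,\K)\le\eps\|x\|_2\}$. So Theorem~\ref{general} is optimal whenever the exponential volume of that cone is continuous at $\eps=0$. With exact equalities we have $\sigma(\K)=0$, and then no $u<1$ gives an upper bound for all $f$.

By rotation invariance, the inequality in \eqref{first} holds for any deterministic set of $N$ points. This determines the feasibility threshold of every asymptotically optimal spherical quantizer. Namely, let $\#T\le e^{rn+o(n)}$ and $w(T)^2\ge(1-e^{-2r}-o(1))n$, and let $\alpha_2<2$. The probability that $Bx\le0$ has a solution in $T$ tends to one if $\G(\alpha_2,0)>-r$, by Theorem~\ref{exact}. It tends to zero if $\G(\alpha_2,0)<-r$, by \eqref{first}.

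\section{Conclusion}\label{conc}

The one-constraint program \eqref{dual} bounds a program with Gaussian inequalities from both sides for every objective. The lower bound of \cite{Sto} uses $u^2=\alpha_2/2$ and is attained by convex objectives. The upper bound proved here uses $u^2=D(\alpha_2)$ and is attained by spherical codes. With approximate feasibility, the upper bound needs only the rotation invariance of the constraints and the volume they leave feasible.

Two questions remain open. Our proof uses Ramsey's theorem and gives no useful rate for the distance in Theorem~\ref{hit}. It also shows only that a good point exists, and gives no efficient way to find one.

\end{document}
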